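# Optimal Tail Bounds for Dimension Reduction in $l_\alpha$ ($0<\alpha\le2$) and the Price of Linearity

Claude

*Autonomous unpublished manuscript*

## Abstract

*Stable random projections* estimate $l_\alpha$ distances from a few linear measurements. We ask whether any other method can reach the same confidence with less memory. Suppose $d=\sum_i|u_i-v_i|^\alpha$ must be estimated within a fixed factor $C$, with failure probability $\delta\to0$.

For data in $\{0,\dots,M\}^D$ with $\ln\ln(1/\delta)=o(\ln D)$, and every $1<C\le3.5$, we determine the optimal number of bits over *all* sketches, including the leading constant. It is attained by Gaussian sketches that are nonlinear when $\alpha<2$.

For $\alpha<2$ and sufficiently high dimension, we show that the optimal number of *linear* measurements is $(1+\alpha+o(1))\ln(1/\delta)/\ln C$, as $\delta\to0$ and then $C\to\infty$. This covers every distribution of projection matrices and every estimator. It is attained by independent stable projections with the geometric mean estimator. In this limit, for sufficiently large $D$ and then $M$, linearity costs a factor of exactly $1+1/\alpha$ in bits.

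## 1 Introduction

Many learning algorithms use a data matrix only through the distances between its rows. For two rows $u,v\in\mathbb R^D$, the $l_\alpha$ distance is
$$d=\sum_{i=1}^D|u_i-v_i|^\alpha,\qquad 0<\alpha\le2 .$$
Write $S(\alpha,d)$ for the law with characteristic function $e^{-d|t|^\alpha}$. The method of *stable random projections* [7] stores $\mathbf R^{\mathsf T}u$, where $\mathbf R\in\mathbb R^{D\times k}$ has i.i.d. $S(\alpha,1)$ entries. Subtracting two sketches gives $k$ i.i.d. samples $x_j\sim S(\alpha,d)$.

Li and Hastie [12] showed that a *fractional power* estimator nearly attains the Cramér-Rao bound for these samples, and they left its tail behavior open. Tails determine the memory needed when many distances must be correct at once. Moreover, the Cramér-Rao bound compares estimators only after the sketch has been chosen. This paper optimizes the tails over both the sketch and the estimator.

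We say that $\hat d$ has *distortion* $C$ and *failure probability* $\delta$ if, for every pair $u,v$,
$$\Pr(d\le\hat d\le Cd)\ge1-\delta. \tag{1}$$
After rescaling $\hat d$, relative error $\epsilon$ corresponds to $C=(1+\epsilon)/(1-\epsilon)$.

We consider three models. In each, the estimator knows the random seed, which is not counted in the memory.

- A *general sketch* is any random map from $\{0,\dots,M\}^D$ to $b$ bits. The estimator sees the sketch of $u$ and all of $v$. Let $b_{\rm gen}$ be the least $b$ for which (1) is possible.
- An *additive sketch* is a general sketch given by a homomorphism from $\mathbb Z^D$ to an abelian group of order at most $2^b$. Integer projections with bounded counters are an example. Let $b_{\rm add}$ be the least $b$.
- A *linear sketch* is $u\mapsto\mathbf R^{\mathsf T}u\in\mathbb R^k$ for $u\in\mathbb R^D$, where $\mathbf R$ has an arbitrary distribution.

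Our constructions use only the sketch of $v$. Throughout,
$$L=\ln\frac1\delta,\qquad \Delta=DM^\alpha,\qquad \rho(C)=\frac{\ln C}{C-1},\qquad \gamma(C)=\rho(C)-1-\ln\rho(C).$$

### 1.1 Our Contribution: Exact Leading Constants

**General sketches (Theorem 1).** For fixed $1<C\le3.5$, as $L\to\infty$ with $\ln L=o(\ln D)$,
$$b_{\rm gen}=(1+o(1))\,\frac{L\log_2\Delta}{\gamma(C)} .$$
This covers every fixed relative error $\epsilon\le1/2$. The exponent $\alpha$ enters only through the diameter $\Delta$.

**Linear sketches (Theorem 2).** For $\alpha<2$ and sufficiently large $D$, as $L\to\infty$ and then $C\to\infty$, the optimal dimension is $(1+\alpha+o(1))L/\ln C$. Independent stable projections attain it. Dependence among the projections and knowledge of the matrix do not improve the leading term.

**The price of linearity (Theorem 3).** In the same limit, with $M$ sufficiently large given $D$, the ratio $b_{\rm add}/b_{\rm gen}$ tends to $1+1/\alpha$.

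### 1.2 Applications

- *All pairwise distances.* For $n$ points one usually takes $\delta=n^{-2}$. For relative error $1/2$, Theorem 1 says that this per-pair guarantee costs asymptotically about $13.5\ln n\log_2\Delta$ bits per point.
- *Online queries.* The lower bound allows an uncompressed query $v$. In the range above, this does not improve the leading constant.
- *Data streams.* Additive sketches can be updated when a coordinate is incremented. In the regime of Theorem 3, this ability doubles the memory for $l_1$.

## 2 Previous Results

- Li [11] proved exponential tail bounds for the *geometric mean* estimator. The upper bound in Theorem 2 uses his moment argument. The matching lower bound is new.
- Kane, Nelson and Woodruff [9] and Jayram and Woodruff [8] established the dependence of the number of bits on accuracy, range and confidence, up to constant factors. Ganguly and Woodruff [3] proved $k=\Omega(\epsilon^{-2}L)$ for linear sketches with $1\le\alpha<2$.
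- Burr, Gao and Knoll [1] found the sharp dimension $4\epsilon^{-2}L$, for small $\epsilon$, of linear maps that preserve the squared Euclidean norm. Their bound does not apply to nonlinear sketches.
- Exact constants are known for additive-error estimation of correlations [6] and for a class of cardinality sketches [14].

We borrow several tools. Inequality (6) below is the quadratic bound of Gingrich, Horowitz, Perunov and England [4]. Nishiyama and Hasegawa [13] changed the speed of a Markov chain to bound its Fisher information about time. Inequality (8) is due to Shiraishi and Saito [16]. Appendix C uses the rescaled volume sampling of Dereziński, Warmuth and Hsu [2]. The multi-level input in Section 3.3 follows the augmented indexing idea in [8, 9]. Lattice reductions from integer to real sketches appear in [5].

## 3 General Sketches

**Theorem 1.** *Fix $C>1$, and let $L\to\infty$ with $\ln L=o(\ln D)$. Uniformly in $0<\alpha\le2$ and $M\ge1$,*
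$$\frac{1-o(1)}{\ln\frac{1+C}2}\le\frac{b_{\rm gen}}{L\log_2\Delta}\le\frac{1+o(1)}{\gamma(C)} .$$
*If $\rho(C)>1/2$, in particular if $C\le3.5$, the ratio tends to $1/\gamma(C)$.*

Since $\gamma(C)=\ln C-\ln\ln C-1+o(1)$, the two bounds also agree to leading order as $C\to\infty$.

### 3.1 The Upper Bound

We combine Schoenberg's embedding [15] with normal random projections. Let $Z_{ij}$ be independent fractional Brownian motions, that is, centered Gaussian processes with $\mathrm E(Z_{ij}(a)-Z_{ij}(a'))^2=|a-a'|^\alpha$. Put
$$y_j(u)=\sum_{i=1}^D Z_{ij}(u_i),\qquad j=1,\dots,k.$$
The differences $x_j=y_j(u)-y_j(v)$ are i.i.d. $N(0,d)$.

**Lemma 1.** *A rounded version of this sketch attains the upper bound in Theorem 1.*

**Proof.** Fix $1<C'<C$, and put $\rho'=\rho(C')$ and $k=\lceil2(L+2)/\gamma(C')\rceil$. The function $x-1-\ln x$ equals $\gamma(C')$ at both $\rho'$ and $C'\rho'$. By the chi-square Chernoff bounds, $\bar d=k^{-1}\sum x_j^2$ lies in $[\rho'd,C'\rho'd]$ except with probability $2e^{-L-2}$.

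Store $\lfloor y_j/\eta\rfloor$ modulo the least odd integer exceeding $2+2k\sqrt\Delta/\eta$. Except with probability $2ke^{-k^2/2}=o(\delta)$, the centered residues of the differences recover every $x_j$ within $\eta$. The mean square $\tilde d$ of the recovered values then satisfies $|\sqrt{\tilde d}-\sqrt{\bar d}|\le\eta$.

If $u=v$, then $\tilde d=0$. Otherwise $d\ge1$. Hence $\hat d=\sqrt{C/C'}\,\tilde d/\rho'$ satisfies (1) when $\eta$ is a small constant depending on $C,C'$. The memory is $\frac k2\log_2\Delta+O(k\ln k)$. Let $C'\uparrow C$. ∎

### 3.2 The Entropy Cost of Estimating Time

For the lower bound, the query drifts away from the stored vector by a random walk. Estimating the distance then amounts to estimating the elapsed time.

Consider a walk on a finite undirected graph, with rate one along each edge and an arbitrary initial law $h_0$. Let $P_t$ be its symmetric semigroup and $h_t=P_th_0$. We discard components of zero mass, so $h_t>0$ for $t>0$. The entropy $H(t)$ of $h_t$ has derivative
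$$e(t)=\sum_{\{x,y\}}e_{xy}(t),\qquad e_{xy}(t)=(h_t(x)-h_t(y))\ln\frac{h_t(x)}{h_t(y)}\ge0,$$
where the sum is over edges. Put $\mathcal H=\int_0^\infty e(t)\,dt$.

The next lemma limits how unlikely an event at time $t$ can be at another time $s$. It charges only the entropy production associated with that event.

**Lemma 2.** *Let $\chi$ be a $[0,1]$-valued function on the vertices with $p=\sum_xh_t(x)\chi(x)>0$. For $\tau\le t$, put*
$$\chi_\tau=P_{t-\tau}\chi,\qquad e^\chi(\tau)=\sum_{\{x,y\}}\min\{\chi_\tau(x),\chi_\tau(y)\}\,e_{xy}(\tau).$$
*Let $a:[0,t]\to[1/A,A]$ be continuous and $s=\int_0^ta$. For every $\eta>0$,*
$$p\ln\frac p{\sum_xh_s(x)\chi(x)}\le(1+\eta)\int_0^t\frac{(a(\tau)-1)^2}{4a(\tau)}\,e^\chi(\tau)\,d\tau+c(A,\eta). \tag{2}$$

**Lemma 3.** *Fix $C>1$. Suppose a randomized function $\hat t$ of the state satisfies $\Pr_{h_t}(t\le\hat t\le Ct)\ge1-e^{-L}$ for all $t\in[t_0,t_1]$. Let $\Lambda=\ln(t_1/t_0)$. As $L,\Lambda\to\infty$, uniformly over graphs and initial laws,*
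$$\mathcal H\ge(1-o(1))\frac{L\Lambda}{\ln\frac{1+C}2}.$$
*If $\rho(C)>1/2$, then also $\mathcal H\ge(1-o(1))L\Lambda/\gamma(C)$.*

The proofs are in Appendices A and B.

### 3.3 Proof of the Lower Bounds in Theorem 1

*The input.* Put $Q=L^2$. If $M^\alpha\le Q^8$, set $q=0$ and $B=1$. Otherwise set
$$q=\lceil\alpha\ln M/\ln D\rceil,\qquad B=\lfloor(M/2)^{1/q}\rfloor.$$
In the second case, eventually $Q^8\le M^{\alpha/q}\le D$. Hence $B\ge Q$ and $M^{\alpha/q}/16\le B^\alpha\le D$.

Let $X^0,\dots,X^q$ be independent and uniform on $\{0,1\}^D$. The vector $u=\sum_\ell B^\ell X^\ell$ has entries at most $M$.

*The queries.* Fix a level $\ell$. Starting from $X^\ell$, flip each coordinate independently at rate one to obtain $Y_t$. Use the query
$$v=\sum_{j>\ell}B^jX^j+B^\ell Y_t .$$
Take $t\in[Q/D,1/Q]$ if $\ell=0$, and $t\in[QB^{-\alpha},1/Q]$ if $\ell\ge1$.

The Hamming distance $N_t$ between $X^\ell$ and $Y_t$ is binomial with mean $(1+o(1))Dt$, and $Dt\ge Q$. So it is within a factor $1\pm L^{-1/4}$ of its mean except with probability $o(\delta)$.

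For $\ell=0$ we have $d=N_t$. For $\ell\ge1$, the lower levels contribute at most $2B^{\ell-1}$ to each coordinate, so
$$dB^{-\ell\alpha}=N_t(1+O(1/B))+O(DB^{-\alpha}).$$
In both cases $d=(1+o(1))B^{\ell\alpha}Dt$ except with probability $o(\delta)$. A multiple of $\hat d$ therefore estimates $t$ with any fixed distortion $C'>C$ and failure probability $2\delta$.

*The information.* Let $S_\ell$ consist of the encoding map, the sketch of $u$, and the $X^j$ with $j>\ell$. It takes finitely many values. The pair $(S_\ell,Y_t)$ is a walk on a disjoint union of cubes. The estimate is a randomized function of this pair, because the seed is independent of the data and the noise given the encoding map.

Since $X^\ell$ is uniform, the total entropy production is the mutual information $\mathcal H_\ell=I(S_\ell;X^\ell)$. The chain rule gives
$$\sum_\ell\mathcal H_\ell\le b\ln2 .$$

Each time interval has logarithmic length $\Lambda_\ell\to\infty$. Since $q+1\le2\ln\Delta/\ln D$,
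$$\sum_\ell\Lambda_\ell\ge\ln\Delta-O((q+1)\ln Q)=(1-o(1))\ln\Delta .$$
Apply Lemma 3 at each level, add the bounds, and let $C'\downarrow C$. ∎

## 4 Linear Sketches

In this section $0<\alpha<2$, constants $c_\alpha$ depend only on $\alpha$, and
$$z=\frac{\ln C}{1+\alpha}.$$

**Theorem 2.** *Let $C\ge e^3$ and $L\ge3$.*

*Part 1: With $k$ independent stable projections, the estimator $\hat d=e^{\alpha z}\prod_j|x_j|^{\alpha/k}$ has distortion $C$ and failure probability at most $2e^{-k(z-\ln z-c_\alpha)}$.*

*Part 2: If $D\ge D_0(\alpha,\delta)$, every linear sketch satisfying (1) has*
$$k\ge k_0:=\frac{L-\ln L-4}{z+c_\alpha\sqrt z}.$$

Part 2 rests on the following bound, proved in Appendix C. Its constant is independent of the matrix and of both dimensions.

**Lemma 4.** *Let $\mathbf A\in\mathbb R^{k\times D}$ have rank $k$, and let $Y$ have i.i.d. $S(\alpha,1)$ coordinates. Let $f_\theta$ be the density of $\theta^{1/\alpha}\mathbf AY$. For $m\ge e$,*
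$$\mathrm{KL}(f_m\|f_1)\le k\left(\ln m+c_\alpha\sqrt{\ln m}\right).$$

The idea is that enlarging only about $k$ coordinates of $Y$ can imitate enlarging all of them, as seen through $\mathbf A$.

### 4.1 Proof of Theorem 2

*Part 1.* Let $Y_j$ be i.i.d. $S(\alpha,1)$. By the moment formula [12, Lemma 1], both $\mathrm E|Y_j|^{\alpha\lambda}$ and $\mathrm E|Y_j|^{-\lambda}$ are at most $c_\alpha/(1-\lambda)$ for $0\le\lambda<1$. Take $\lambda=1-1/z$. By Markov's inequality, $\frac\alpha k\sum_j\ln|Y_j|$ leaves $[-\alpha z,z]$ with probability at most $2(c_\alpha ze^{1-z})^k$.

*Part 2.* Take $v=0$ and $u=\theta^{1/\alpha}Y$, with $\theta\in\{1,2C\}$. Since $\Pr(|Y_1|^\alpha>w)\sim c/w$ for some $c>0$, truncation and Chebyshev's inequality give $\sum_i|Y_i|^\alpha/(D\ln D)\to c$ in probability.

For $D\ge D_0$, comparing $\hat d$ with $\sqrt2\,CcD\ln D$ therefore distinguishes the two values of $\theta$, with error probabilities summing to at most $4\delta$. Fix a seed for which this remains true. It suffices to prove:

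> **(∗)** If a test based on $k$ fixed linear measurements of $\theta^{1/\alpha}Y$ distinguishes $\theta=1$ from $\theta=2C$ with total error at most $5\delta$, then $k\ge k_0$.

We may assume that the measurements are linearly independent. Put $m=(2C)^{1/(1+\alpha)}\ge e$ and $L'=\ln\frac1{5\delta}>1$. Let $\mathcal E$ be the event that the test chooses $2C$.

The density $f_1$ is a mixture of centered Gaussian densities, so it decreases along rays. Hence, pointwise,
$$f_m\le(2C/m)^{k/\alpha}f_{2C}=m^kf_{2C},$$
which gives $\Pr_m(\mathcal E^c)\le m^ke^{-L'}$.

If $k\ln m>L'-\ln L'$, we are done. Otherwise $\Pr_m(\mathcal E)\ge1-1/L'$, whereas $\Pr_1(\mathcal E)\le e^{-L'}$. Data processing gives $\mathrm{KL}(f_m\|f_1)\ge L'-1-\ln2$. Lemma 4 now proves (∗). ∎

### 4.2 The Price of Linearity

**Theorem 3.** *Fix $0<\alpha<2$ and $\eta>0$. If $C$, $L$, $D$, $M$ are chosen sufficiently large in this order, then*
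$$\left|\frac{b_{\rm add}}{b_{\rm gen}}-\left(1+\frac1\alpha\right)\right|\le\eta .$$

**Proof.** Fix $C,L$ and $D\ge D_0$, and let $M\to\infty$. We first show that
$$b_{\rm add}\ge(k_0-o(1))\log_2M. \tag{3}$$

Let every entry of $v$ be $\lfloor M/2\rfloor$, and put
$$u=v+\lfloor\xi\rfloor,\qquad \xi=\frac M{\ln M}\,\theta^{1/\alpha}Y,\qquad\theta\in\{1,2C\}.$$
With probability tending to one, $u$ is a valid input and $d=(1+o(1))\sum|\xi_i|^\alpha$. As in Section 4.1, there is a fixed homomorphism $\varphi$ such that a test based on $\varphi(\lfloor\xi\rfloor)$ has total error at most $4\delta+o(1)$.

The lattice $\ker\varphi$ has determinant at most $2^b$. It has a reduced basis [10] whose Gram-Schmidt lengths satisfy $g_1\ge1$ and $g_{i+1}\ge g_i/2$. Let $j$ be the first index with $g_j>M/\ln^2M$, or $D+1$ if there is none. Let $V$ be the span of the first $j-1$ basis vectors, and let $k$ be its codimension. Then
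$$2^b\ge\prod_ig_i\ge2^{-D^2}(M/\ln^2M)^k .$$

Let $U$ be independent and uniform on the centered Gram-Schmidt box in $V$. This box is a fundamental domain for $V\cap\ker\varphi$, and its diameter is $o(M/\ln M)$. So replacing $\xi$ by $\xi+U$ changes its law by $o(1)$ in total variation.

The conditional law of $\varphi(\lfloor\xi+U\rfloor)$ depends on $\xi$ only modulo $V$. It can therefore be simulated from $k$ linear measurements, and (∗) gives $k\ge k_0$. This proves (3).

For the upper bound, apply Part 1 of Theorem 2 with $C/2$ and $\delta/2$. Truncate the entries of $\mathbf R$ at a large constant and round them to a fine fixed grid. Since $D$ is fixed and stable laws have no atom at zero, this changes $\hat d$ by a factor of at most $\sqrt2$, except with probability $\delta/2$, uniformly in $u,v$. Multiplying the estimate by $\sqrt2$ restores (1).

Each projection is now an integer multiple of the grid size and can be stored modulo an integer of size $O(M)$. It needs $\log_2M+O(1)$ bits.

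Thus, in the stated order of limits,
$$b_{\rm add}\sim\frac{(1+\alpha)L\log_2M}{\ln C}.$$
Theorem 1 gives $b_{\rm gen}\sim\alpha L\log_2M/\ln C$. ∎

## 5 Discussion

There is a discontinuity at $\alpha=2$. Normal projections need only about $2L/\ln C$ measurements at large distortion, while the constant in Theorem 2 tends to $3$ as $\alpha\uparrow2$. A related jump occurs in the optimal power found in [12]. Theorem 2 shows that, for tail bounds, no choice of linear sketch or estimator removes it.

Two questions remain open. When $\rho(C)\le1/2$, Theorem 1 gives the constant only up to a factor that tends to one as $C\to\infty$. We also do not prove that independent stable projections are exactly optimal among linear sketches at a fixed $C$, or in variance.

All bounds treat the seed as free. The dimension $D_0$ in Theorem 2 is very large, and we have not tried to reduce it.

## 6 Conclusion

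In high dimension, at high confidence and at distortion up to $3.5$, Gaussian sketches of fractional Brownian motion have the smallest possible leading constant for every $l_\alpha$ with $0<\alpha\le2$. For $\alpha<2$ and large distortion, stable random projections are asymptotically the best linear method. When the entries also have a very large range, that method uses $1+1/\alpha$ times the optimal memory.

## A Proof of Lemma 2

By continuity we may assume $\chi>0$. Write
$$K(f|g)=f\ln(f/g)-f+g\ \ge\ (\sqrt f-\sqrt g)^2 .$$
We suppress $\tau$, writing $h_x=h_\tau(x)$ and $\chi_x=\chi_\tau(x)$. Sums over $x\to y$ run over directed edges.

*Step 1: a flux inequality.* Put $\mu_x=h_x\chi_x$ and $q_x=h_{\sigma(\tau)}(x)$, where $\sigma(\tau)=\int_0^\tau a$. Then $\dot\mu_x=\sum_{y\sim x}(h_y\chi_x-h_x\chi_y)$. Choose any $f_{xy}\ge0$ with
$$f_{xy}-f_{yx}=h_x\chi_y-h_y\chi_x. \tag{4}$$
With $r=\mu/q$,
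$$\frac d{d\tau}\sum_x\mu_x\ln r_x=\sum_{x\to y}\left[f_{xy}\ln\frac{r_y}{r_x}-a\mu_x\left(\frac{r_y}{r_x}-1\right)\right]\le\sum_{x\to y}K(f_{xy}|a\mu_x). \tag{5}$$
The inequality follows by maximizing each bracket over $r_y/r_x$.

*Step 2: one edge without weights.* Let $F=ah_xe^\vartheta$ and $F'=ah_ye^{-\vartheta}$, with $\vartheta$ chosen so that $F-F'=h_x-h_y$. Monotonicity in $\vartheta$ gives $|\vartheta|\le|\ln a|$. Put $K_0=K(F|ah_x)+K(F'|ah_y)$. Then $K_0\ge(h_x+h_y)\vartheta^2/(2A^2)$. We claim that
$$K_0\le\frac{(a-1)^2}{4a}\,e_{xy}. \tag{6}$$

Let $g=2\sqrt{h_xh_y}$, $w=\frac12\ln(h_x/h_y)$ and $\zeta=\sinh w$, so that $e_{xy}=2g\zeta w$. With $\Psi(\zeta)=\zeta\operatorname{arsinh}\zeta-\sqrt{1+\zeta^2}$, substitution gives
$$K_0=ag\,[\Psi(\zeta/a)-\Psi(\zeta)]+(a-1)g\zeta w .$$
The function $\Psi$ is concave in $\zeta^2$, because $\operatorname{arsinh}\zeta/\zeta$ decreases in $|\zeta|$. So the bracket is at most $(a^{-2}-1)\zeta w/2$, which proves (6).

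*Step 3: one edge with weights.* Label the edge so that $\varepsilon=\chi_y-\chi_x\ge0$. The choice
$$f_{xy}=\chi_xF+\varepsilon h_x,\qquad f_{yx}=\chi_xF'$$
satisfies (4). Expanding, this edge contributes to the right side of (5) exactly
$$\chi_xK_0+\varepsilon\,(h_x\vartheta+ah_y-F')+K(\chi_xF+\varepsilon h_x|\chi_xF)+F'K(\chi_x|\chi_y). \tag{7}$$

Put $J_{xy}=h_xK(\chi_y|\chi_x)+h_yK(\chi_x|\chi_y)$. The ratios $F/h_x$ and $F'/h_y$ lie in $[A^{-2},A^2]$. Also $K(1+\lambda w|1)\le\max(1,\lambda^2)K(1+w|1)$ for $\lambda,w\ge0$. Hence the last two terms of (7) are $O_A(J_{xy})$.

The second term is $O_A(\varepsilon(h_x+h_y)|\vartheta|)$. Write $\varepsilon=\omega^2+2\omega\sqrt{\chi_x}$, where $\omega=\sqrt{\chi_y}-\sqrt{\chi_x}$. We have $(h_x+h_y)\omega^2\le J_{xy}$. By the arithmetic-geometric mean inequality and the lower bound on $K_0$, the second term is at most $\eta\chi_xK_0+O_{A,\eta}(J_{xy})$. Therefore (7) is at most
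$$(1+\eta)\min(\chi_x,\chi_y)\frac{(a-1)^2}{4a}e_{xy}+O_{A,\eta}(J_{xy}).$$

*Step 4: integration.* Direct differentiation gives
$$\sum_{\{x,y\}}J_{xy}=\frac d{d\tau}\sum_xh_x\chi_x\ln\chi_x ,$$
so this sum integrates to at most $1/e$.

As $\tau\downarrow0$, each $h_\tau(x)$ is asymptotic to a positive multiple of a nonnegative integer power of $\tau$. Thus $h_x/q_x$ stays bounded above and below, and it tends to one when $h_0(x)>0$. It follows that $\sum\mu_x\ln r_x$ tends to $\sum h_0\chi_0\ln\chi_0\le0$.

At $\tau=t$, the log-sum inequality gives $\sum\mu_x\ln r_x\ge p\ln(p/\sum h_s\chi)-1/e$. Integrating (5) proves (2). ∎

## B Proof of Lemma 3

*The first bound.* Let $s>t$ and $\tau=(s-t)/2$. Jensen's inequality gives $\ln h_s\ge P_\tau\ln h_{t+\tau}$. Since $P_\tau$ is symmetric,
$$\mathrm{KL}(h_t\|h_s)\le H\left(\tfrac{t+s}2\right)-H(t). \tag{8}$$
Take $s=C't$ with $C'>C$. When both times lie in $[t_0,t_1]$, the event $\{\hat t\le Ct\}$ shows that the left side is at least $L-2$. Sum over a geometric sequence of times with ratio $(1+C')/2$, and let $C'\downarrow C$.

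The sharp bound takes three steps.

*Step 1: two families of speeds.* Put $\rho_+=\rho(C)\in(\frac12,1)$ and $\rho_-=C\rho(C)>1$. For $0\le r\le1$, define
$$a_\pm(r)=\big(1+4\rho_\pm(\rho_\pm-1)r\big)^{-1/2},\qquad \beta_\pm(r)=\frac{|a_\pm(r)-1|}{2\sqrt{a_\pm(r)}}.$$
These functions are continuous and bounded. The substitution $w=1/a_\pm$ runs from $1$ to $2\rho_\pm-1$, which is where we use $\rho(C)>1/2$. It gives
$$\int_0^1a_\pm\,dr=\frac1{\rho_\pm},\qquad \int_0^1\beta_\pm^2\,\frac{dr}r=\int_1^{2\rho_\pm-1}\frac{w-1}{2(w+1)}\,dw=\gamma(C). \tag{9}$$

For $y>0$, put
$$a_{\pm,y}(r)=\exp\left(\pm2\operatorname{arsinh}\frac{\beta_\pm(r)}{\sqrt y}\right),\qquad\Phi_\pm(y)=\pm\ln\int_0^1a_{\pm,y}(r)\,dr .$$
Then $a_{\pm,1}=a_\pm$, and
$$\frac{(a_{\pm,y}-1)^2}{4a_{\pm,y}}=\frac{\beta_\pm^2}y,\qquad\Phi_+(1)+\Phi_-(1)=\ln C .$$

Both $\Phi_\pm$ are continuous and strictly decreasing. Both are also convex:

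- For $\Phi_+$, the function $\operatorname{arsinh}(\beta/\sqrt y)$ is convex in $y$, and integrals of log-convex functions are log-convex.
- For $\Phi_-$, the function $a_{-,y}=1-2\beta_-/(\beta_-+\sqrt{y+\beta_-^2})$ is concave in $y$.

*Step 2: a constraint for each likely estimate.* Fix a small $\eta>0$. For $y\ge\eta$, all these speeds lie in $[1/A,A]$ for some $A=A(C,\eta)$.

Take $t\in[At_0,t_1/A]$. Divide $[t,Ct]$ into $n=\lceil\eta^{-1}\ln C\rceil$ bins of equal logarithmic length. Let $\chi^i(x)$ be the probability that $\hat t$ falls in bin $i$ when the state is $x$, and let $p_i=\sum h_t\chi^i$. Call the bin *likely* if $p_i\ge\eta/(2n)$. For large $L$, the likely bins have total probability at least $1-\eta$.

For a likely bin, define
$$\kappa_i^\pm=\frac1{p_i}\int_0^t\beta_\pm(\tau/t)^2e^{\chi^i}(\tau)\,d\tau,\qquad y_i^\pm=\eta+\frac{(1+2\eta)\kappa_i^\pm}L .$$
Apply Lemma 2 with speed $a_{\pm,y_i^\pm}(\tau/t)$. The resulting times $s^\pm=t\exp(\pm\Phi_\pm(y_i^\pm))$ lie in $[t_0,t_1]$, and
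$$\ln\frac1{\sum h_{s^\pm}\chi^i}\le\frac{1+\eta}{1+2\eta}L+O_{C,\eta}(1)<L$$
for large $L$.

By the assumed guarantee, bin $i$ must therefore meet both $[s^+,Cs^+]$ and $[s^-,Cs^-]$. Hence $s^+\le e^\eta Cs^-$, that is,
$$\Phi_+(y_i^+)+\Phi_-(y_i^-)\le\ln C+\eta. \tag{10}$$

*Step 3: averaging.* Since $\sum_i\chi^i\le1$, we have $\sum_ie^{\chi^i}\le e$. Fubini's theorem and (9) give
$$\int_{At_0}^{t_1/A}\sum_{i\text{ likely}}p_i\kappa_i^\pm\,\frac{dt}t\le\gamma(C)\mathcal H .$$
Average (10) over likely pairs $(t,i)$, with weights proportional to $p_i\,dt/t$. Convexity and monotonicity yield $\Phi_+(\bar y)+\Phi_-(\bar y)\le\ln C+\eta$, where
$$\bar y=\eta+\frac{(1+2\eta)\gamma(C)\mathcal H}{(1-\eta)L(\Lambda-2\ln A)} .$$
The function $\Phi_++\Phi_-$ is strictly decreasing and equals $\ln C$ at $1$. Letting $L,\Lambda\to\infty$ and then $\eta\to0$ gives $\liminf\gamma(C)\mathcal H/(L\Lambda)\ge1$. ∎

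## C Proof of Lemma 4

Implied constants depend only on $\alpha$. Put $\beta=\alpha/2$.

We use the following standard facts [17]. One can write $Y_j=\sqrt{W_j}\,G_j$, with all variables independent, $G_j$ standard normal and $W_j$ positive $\beta$-stable. The density $\pi$ of $W_j$ is continuous, positive and unimodal, and $w^{1+\beta}\pi(w)$ has a finite positive limit at infinity.

Thus $w^{1+\beta}\pi(w)$ increases up to the mode of $\pi$, and is bounded above and away from zero afterwards. Hence
$$\pi(w)=O(w^{-1-\beta}),\qquad\frac{\pi(w)}{s\,\pi(sw)}=O(s^\beta)\quad(s\ge1). \tag{11}$$

Discard zero columns $a_j$ of $\mathbf A$, and put $\Sigma(W)=\sum_jW_ja_ja_j^{\mathsf T}$. Then $f_\theta$ is the mixture of the laws $N(0,\theta^{1/\beta}\Sigma(W))$. Define
$$v_j=\Sigma(W)^{-1/2}\sqrt{W_j}\,a_j,\qquad\ell_j=|v_j|^2,\qquad u_j=v_j/|v_j| .$$
We have $\sum v_jv_j^{\mathsf T}=\mathbf I$. The *leverages* satisfy $\ell_j\le1$ and $\sum\ell_j=k$.

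*Step 1: the leverages are not spread too thinly.* By the Sherman-Morrison formula, $\ell_j=qW_j/(1+qW_j)$, where $q\in(0,\infty]$ depends only on the other weights. Condition on $q$.

If $q\le1$, then $\mathrm E\ell_j\ge\frac12\Pr(W_j\ge1/q)=\Omega(q^\beta)$, while (11) gives $\mathrm E\,\ell_j\ln(1/\ell_j)=O(q^\beta)$. If $q\ge1$, then $\mathrm E\ell_j=\Omega(1)$ and $\ell_j\ln(1/\ell_j)\le1$. Summing over $j$,
$$\mathrm E\sum_j\ell_j\ln(1/\ell_j)=O(k). \tag{12}$$

*Step 2: choose about $k$ columns.* Fix $0<\eta\le1$. Given $W$, choose a set of $k$ indices with probability equal to the squared determinant of the corresponding $v_j$. This is a projection determinantal process. It contains $j$ with probability $\ell_j$, and distinct $i,j$ with probability $\ell_i\ell_j-\langle v_i,v_j\rangle^2$.

Add $r=\lfloor\eta k\rfloor$ independent indices drawn from $\nu_j=\ell_j/k$. Let $N=k+r$, let $n_j$ be the multiplicity of $j$, and put
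$$S=\{j:n_j>0\},\qquad\mathbf T=\sum_jn_ju_ju_j^{\mathsf T}.$$
Conditionally on $W$,
$$\mathrm En_j\le2\ell_j,\qquad\mathrm E\operatorname{tr}\mathbf T^2\le8k,\qquad\mathrm E\operatorname{tr}\mathbf T^{-1}\le k/\eta. \tag{13}$$

The first bound is immediate. For the second, split $\mathbf T=\mathbf T_1+\mathbf T_2$ according to the two samples. The pair probabilities and $\sum_{i,j}\langle v_i,v_j\rangle^2=k$ give $\mathrm E\operatorname{tr}\mathbf T_i^2\le2k$. Now use $\operatorname{tr}\mathbf T^2\le2\operatorname{tr}\mathbf T_1^2+2\operatorname{tr}\mathbf T_2^2$.

For the third, shuffle the $N$ indices. By the Cauchy-Binet formula, their law has density proportional to $\det\mathbf T$ with respect to $\nu^{\otimes N}$. Under $\nu^{\otimes N}$, the same formula gives
$$\mathrm E\det\mathbf T=\binom Nk\frac{k!}{k^k},\qquad\mathrm E\operatorname{tr}\operatorname{adj}\mathbf T=\binom N{k-1}\frac{k!}{k^{k-1}} .$$
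So under our sampling law, $\mathrm E\operatorname{tr}\mathbf T^{-1}\le k^2/(r+1)\le k/\eta$.

*Step 3: enlarge the chosen weights.* For $j\in S$, choose the integer $b_j\ge0$ with $n_j/\ell_j\le2^{b_j}<2n_j/\ell_j$. By (12) and (13),
$$\mathrm E\sum_{j\in S}b_j=O(k). \tag{14}$$
Put $s_j=m^{1/\beta}2^{b_j}$. Set $\tilde W_j=s_jW_j$ for $j\in S$, and $\tilde W_j=W_j$ otherwise.

Change coordinates by $(m^{1/\beta}\Sigma(W))^{-1/2}$. The matrix $\Sigma(\tilde W)$ becomes a matrix $\tilde\Sigma$ with
$$\mathbf T\preceq\tilde\Sigma\preceq\mathbf I+2\mathbf T .$$
Consequently,
$$\mathrm E\,\mathrm{KL}\Big(N\big(0,m^{1/\beta}\Sigma(W)\big)\,\Big\|\,N\big(0,\Sigma(\tilde W)\big)\Big)\le\tfrac12\mathrm E\operatorname{tr}\mathbf T^{-1}+N\le\frac k{2\eta}+2k. \tag{15}$$

Let $\tilde\ell_j$ be the leverages computed from $\tilde W$. For $j\in S$,
$$\tilde\ell_j\ge u_j^{\mathsf T}\tilde\Sigma^{-1}u_j\ge(1+2u_j^{\mathsf T}\mathbf Tu_j)^{-1}.$$
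Therefore
$$\mathrm E\sum_{j\in S}\ln(1/\tilde\ell_j)\le2\,\mathrm E\operatorname{tr}\mathbf T^2\le16k. \tag{16}$$

*Step 4: the cost of the enlargement.* We compare the law of $(\tilde W,S,(b_j)_{j\in S})$ with the following reference law. Draw $\tilde W$ from $\pi^{\otimes D}$. Include each $j$ in $S$ independently with probability $\tilde\ell_j/2$. Give each included index an independent label $b\ge0$ with probability $2^{-b-1}$.

For fixed $S$ and labels, the map $W\mapsto\tilde W$ is a diagonal scaling. The conditional probability of these discrete choices given $W$ is at most one. So the logarithm of the density ratio is at most
$$\sum_{j\in S}\left[\ln\frac{\pi(W_j)}{s_j\pi(s_jW_j)}+\ln\frac2{\tilde\ell_j}+(b_j+1)\ln2\right]-\sum_{j\notin S}\ln\left(1-\frac{\tilde\ell_j}2\right).$$
The last term contributes at most $\sum_j\tilde\ell_j=k$. By (11), (14), (16) and data processing,
$$\mathrm{KL}\big(\mathrm{law}(\tilde W)\,\|\,\pi^{\otimes D}\big)\le(1+\eta)k\ln m+O(k). \tag{17}$$

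Finally, given $W$, draw $X\sim N(0,m^{1/\beta}\Sigma(W))$ independently of the sampled indices. Compare the law of $(\tilde W,X)$ with the law under which $\tilde W\sim\pi^{\otimes D}$ and $X\sim N(0,\Sigma(\tilde W))$. Their $X$-marginals are $f_m$ and $f_1$.

The chain rule and convexity of relative entropy bound $\mathrm{KL}(f_m\|f_1)$ by the sum of (15) and (17). Taking $\eta=(\ln m)^{-1/2}$ proves the lemma. ∎
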